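# OPERATOR-INDEPENDENT PROJECTION COMPLEXITY OF STOCHASTIC VARIATIONAL INEQUALITIES: ACCELERATION AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-projection methods reduce the number of projections per iteration. This paper asks how many are needed in total. Suppose that the radii of curvature of the feasible set lie between $\rho$ and $R$, and put $\chi=R/\rho$. For every continuous operator with a Minty solution, $O(\chi\log(R/\varepsilon))$ projections give a point within distance $\varepsilon$ of a solution. This order is optimal for randomized algorithms, even for gradients of functions that are strongly convex on the feasible set. If the operator is monotone on a known convex superset, then $\chi^{1/2+o(1)}\log(R/\varepsilon)$ projections suffice, and the exponent $1/2$ is optimal. Neither bound involves the dimension or any constant of the operator. For Lipschitz operators, the accelerated method runs on polynomially many noisy samples. It also has a version for arbitrary compact convex sets, which we apply to bandwidth allocation and fractional programming.

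**Keywords.** Projection complexity; Stochastic variational inequality; Acceleration; Lower bound.

## 1. Introduction

Let $X\subset\mathbb R^n$ be compact and convex, and let $F(x)=\mathbb E[f(x,\xi)]$. We seek $x^\star\in X$ with
$$\langle F(x^\star),x-x^\star\rangle\ge0\qquad\forall x\in X.\tag{1.1}$$
We denote this problem by $\mathrm{VI}(F,X)$ and its solution set by $X^*$.

The projection $\Pi_X$ is often the expensive operation. The extragradient method [2] and its minibatch version [3] use it twice per iteration, and the methods of [4, 5] use it once. Ezeora, Nwawuru and Yao [1] combine a stochastic single-projection step with momentum taken from C-FISTA [6], for operators that are pseudomonotone on $X$. They aim at fewer projections, acceleration, and freedom from the Lipschitz constant. However, the contraction factor in [1, (4.40)] is smallest when the momentum is zero, and it depends on the Lipschitz constant through the stepsize.

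Total projection counts have also been studied. Mirror-prox uses $O(LD^2/\varepsilon)$ projections to reach gap $\varepsilon$, where $L$ is the Lipschitz constant and $D$ the diameter [7]. For minimization, [8, 9, 10] use fewer projections than gradient samples. Curvature of $X$ is exploited in [11, 12, 13], and functional constraints in [14, 15]. The closest works are those of Liu and Grimmer [13] on acceleration over curved sets and of Zhang and Lan [14] on acceleration under smooth constraints. The bounds in all these papers involve the operator or objective, for instance through a Lipschitz constant, a modulus or a Lagrange multiplier.

### Motivation and contributions to literature

As in gradient sliding [16], we count calls to the expensive oracle separately. The resulting complexity turns out to be governed by the set. For accuracy $\operatorname{dist}(x,X^*)\le\varepsilon$ we obtain:

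| Hypothesis on $F$ | Sufficient | Necessary |
|---|---|---|
| Minty, pseudomonotone or strongly monotone on $X$ | $O(\chi\log(R/\varepsilon))$ | $\Omega(\chi\log(\rho/\varepsilon))$ |
| Monotone on a known convex $Q\supset X$ | $\chi^{1/2+o(1)}\log(R/\varepsilon)$ | $\Omega(\sqrt\chi\log(\rho/\varepsilon))$ |

The two logarithms agree within a factor of two when $\varepsilon\le\rho^2/R$.

(a) The Minty condition of [1] alone gives linear convergence in the number of projections (Theorem 4.1).

(b) Monotonicity on a known superset gives a FISTA-type square root, uniformly over all continuous operators (Theorem 4.6). Under noise, the Lipschitz constant enters the projection count only through a logarithm (Theorem 4.7).

(c) Both exponents are optimal (Theorem 4.9). In particular, under the hypotheses of [1], no momentum scheme achieves the square root uniformly over operators.

(d) On every compact convex set, $(D/\varepsilon)^{1+o(1)}$ projections solve a monotone problem up to an $\varepsilon$-perturbation of the set (Corollary 5.1).

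**Organization.** Section 2 collects the tools, and Section 3 states the assumptions and algorithms. Section 4 proves the upper and lower bounds. Applications follow in Section 5, and Section 6 concludes.

## 2. Preliminaries

We write $B(c,r)$ for a closed ball, $\mathbb B=B(0,1)$, and $N_Q$ for the normal cone of $Q$. The following facts are standard [17, 18].

* A continuous VI on a compact convex set has a solution. For monotone $F$ the solution set is convex. A continuous strongly monotone VI on a closed convex set has exactly one solution.
* If $F$ is continuous and monotone on a closed convex $Q$, then $A=F+N_Q$ is maximal monotone. Its resolvents $J_\tau=(I+\tau A)^{-1}$ are nonexpansive, and $\|J_\tau w-J_{\tau'}w\|\le|1-\tau'/\tau|\,\|w-J_\tau w\|$.
* If $g$ is $K^{-1}$-strongly convex with $K$-Lipschitz gradient, then
$$\mathcal B(v',v):=g(v')-g(v)-\langle\nabla g(v),v'-v\rangle\ge\frac{\max\{\|v-v'\|^2,\|\nabla g(v)-\nabla g(v')\|^2\}}{2K}.\tag{2.1}$$

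**Definition 2.1.** A compact convex set $X$ is *$(\rho,R)$-curved* if
$$B(y-\rho u,\rho)\subset X\subset B(y-Ru,R)$$
for every boundary point $y$ with outer unit normal $u$. We put $\chi=R/\rho$.

For such $y,u$ and $x\in X$,
$$\langle u,y-x\rangle\ge\frac{\|x-y\|^2}{2R}.\tag{2.2}$$
If $x$ is a boundary point with normal $v$, then $x-\rho v+\rho u\in X$, and hence
$$\langle u,y-x\rangle\ge\frac\rho2\|u-v\|^2.\tag{2.3}$$

**Lemma 2.2.** *Let $\|a-b\|\le r$, $\|d\|\le1$ and $0<\theta\le1/4$. If $\langle d,b-a\rangle\ge\theta r$ or $\|a-b\|\le r/2$, then $\|a+\theta rd-b\|\le\sqrt{1-\theta^2}\,r$.*

*Proof.* In the first case, expand the square. In the second, the norm is at most $3r/4$. □

**Lemma 2.3.** *Let $F$ be continuous and monotone on a closed convex $Q$, and fix $x_0,R,\varepsilon$. There is $\delta>0$ such that, for every $(\rho,R)$-curved $X$ with $x_0\in X\subset Q$, the solution of $\mathrm{VI}(F+\delta(\cdot-x_0),X)$ lies within $\varepsilon$ of $X^*$.*

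*Proof.* Otherwise there are $\delta_k\to0$, sets $X_k$ and regularized solutions $x_k$ with $\operatorname{dist}(x_k,X_k^*)>\varepsilon$. Choose $x_k^\star\in X_k^*$, and let $m_k\in[x_k,x_k^\star]$ be at distance $\varepsilon/2$ from $x_k$. Since $X_k$ is an intersection of balls of radius $R$, it contains $B(m_k,\eta)$ with $\eta=\varepsilon^2/(8R)$.

Pass to subsequential limits $\bar x,\bar x^\star,m$. Both $\bar x$ and $\bar x^\star$ solve the VI for $F$ on $\operatorname{conv}(\{\bar x,\bar x^\star\}\cup B(m,\eta))$. By convexity so does the interior point $m$, and therefore $F(m)=0$. For large $k$ we get $m\in X_k^*$ and $\|m-x_k\|<\varepsilon$, a contradiction. □

## 3. Assumptions and the Algorithms

**Assumption 3.1.** The set $X$ is $(\rho,R)$-curved, $0<\varepsilon\le R$, and one of the following holds.

(i) $F$ is continuous on $\mathbb R^n$, and some $x^\star\in X^*$ satisfies $\langle F(y),y-x^\star\rangle\ge0$ for all $y\in X$.

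(ii) $F$ is continuous and monotone on a known closed convex set $Q\supset X$, for example $Q=\mathbb R^n$.

Condition (i) holds whenever a continuous $F$ is pseudomonotone on $X$.

An algorithm receives $\rho,R,\varepsilon$, the operator $F$ and a point $x_0\in X$. It learns anything further about $X$ only by calling $\Pi_X$, and only these calls are counted. Theorem 4.7 replaces knowledge of $F$ by sampling.

**Algorithm 1** (under (i)). Put $a=x_0$, $r=2R$ and $\theta=1/(16\sqrt\chi)$. While $r>\varepsilon$:

1. Put $\ell=\theta r$, let $s$ solve $\mathrm{VI}(F,B(a,\ell))$, and compute $y=\Pi_X(s)$.
2. If $y=s$, return $s$ when $F(s)=0$, and otherwise put $d=(s-a)/\ell$.
3. If $y\ne s$, put $u=(s-y)/\|s-y\|$.
   * If $\|s-y\|\ge2\ell$, put $d=-u$.
   * Otherwise let $x$ solve $\mathrm{VI}(F,B(y-\rho u,\rho))$. Return $x$ if $F(x)=0$ or $x=y$. If not, put $d=(x-y)/\|x-y\|$.
4. Update $a\leftarrow a+\ell d$ and $r\leftarrow\sqrt{1-\theta^2}\,r$.

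Return $a$.

The accelerated method must find a Lagrange multiplier of unknown order of magnitude. We describe this task abstractly, with $\tau$ playing the role of the inverse multiplier.

Fix $0<\underline\tau<\bar\tau$. Write $\omega=(z,\tau)$, where $z=(x,p)\in\mathbb R^{2n}$ and $\tau\in[\underline\tau,\bar\tau]$. Let $T=(T_1,T_2)\in\mathbb R^{2n}$ and $H\in\mathbb R$ be continuous functions of $\omega$. With primes denoting values at $\omega'$, put
$$D(\omega,\omega')=H'-H-\langle T_1,x'-x\rangle-\langle T_2',p-p'\rangle,$$
$$\mathcal D(\omega,\omega')=\frac{\tau'D(\omega,\omega')+\tau D(\omega',\omega)}{\tau+\tau'}.$$

**Definition 3.2.** The pair $(T,H)$ is a *system of modulus $\mu$* if, for all $\omega,\omega'$,
$$\mathcal D\ge\frac\mu2\|z-z'\|^2,\qquad(4+2\mu)\mathcal D\ge\|T-T'\|^2.\tag{3.1}$$
Let $\widehat H$ equal $\min\{H,0\}$ at $\tau=\underline\tau$, $\max\{H,0\}$ at $\tau=\bar\tau$, and $H$ elsewhere. An *$\varepsilon$-root* is a point with $\|T\|\le\mu\varepsilon$ and $|\widehat H|\le\mu\varepsilon^2$. A *root* is a $0$-root. One *call* gives access to $T(z,\cdot)$ and $H(z,\cdot)$ at one point $z$.

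For $\alpha>0$ and $\bar z=(\bar x,\bar p)$, define
$$T^\alpha=T+\alpha(z-\bar z),\qquad H^\alpha=H+\frac\alpha2\big(\|x-\bar x\|^2-\|p-\bar p\|^2\big).$$
This adds $\frac\alpha2\|z-z'\|^2$ to $D$. By Cauchy–Schwarz, $(T^\alpha,H^\alpha)$ is a system of modulus $\mu+\alpha$. We also write $M_\sigma(x,p)=(\sigma x,(1-\sigma)p)$.

**Algorithm 2:** $\mathrm{Solve}(T,H,j,\bar z,r,\varepsilon)$. The modulus is $\mu=\Lambda^{-j}$, with $j\ge1$ and a fixed $\Lambda\ge e$. Put $\theta=1/(20\sqrt\Lambda)$ and $\zeta=\theta/300$, and read $0/0$ as $0$. Repeat:

1. *Probe.* If $j=1$, put $z=\bar z$, choose $\tau$ with $|\widehat H(z,\tau)|\le\mu r^2/32$, and put $d=-T(z,\tau)/\|T(z,\tau)\|$. If $j>1$, put $\alpha=(\Lambda-1)\mu$ and
$$(z,\tau)=\mathrm{Solve}\big(T^\alpha,H^\alpha,j-1,\bar z,2r,r/(16\Lambda)\big),\qquad d=\frac{z-\bar z}{\|z-\bar z\|}.$$
2. If $6\Lambda r\le\varepsilon$, return $(z,\tau)$.
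3. *Weigh.* Bisect $[0,1]$ until the interval has length at most $\theta$. At a midpoint $\gamma$, put $t=\tau\gamma/(1-\gamma)$.
   * If $t>\bar\tau$, keep the lower half. If $t<\underline\tau$, keep the upper half.
   * Otherwise make $\lceil5\mu^{-1}\log(1/(\zeta\mu))\rceil$ steps $w\leftarrow w-\frac25T(w,t)$ from $w=\bar z$, and evaluate $h=\widehat H(w,t)$. If $|h|\le\mu r^2/25$, set $\bar z\leftarrow w$ and go to Step 5. If not, keep the lower half when $h>0$ and the upper half when $h<0$.
4. With $\hat\sigma$ the midpoint of the final interval, set $\bar z\leftarrow\bar z+\theta rM_{\hat\sigma}d$.
5. Set $r\leftarrow\sqrt{1-\theta^2}\,r$.

Computed values of $T$ and $H$ may have errors up to $\zeta\mu^2r$ and $\mu r^2/100$, respectively. The condition on $\tau$ in Step 1 concerns the true value, and it can be met by the intermediate value theorem.

**Algorithm 3** (under (ii), with $F$ strongly monotone). Put $\kappa=1/16$, $\beta=\kappa\rho$ and $\iota=\varepsilon^2/(4R)$.

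1. Compute $\tilde x$ within $\iota$ of the solution $x_Q$ of $\mathrm{VI}(F,Q)$. If $\operatorname{dist}(\tilde x,X)\le\iota$, return $\Pi_X\tilde x$.
2. Project a point at distance $3R$ from $x_0$, obtaining a boundary point $y$ and its normal $u$. Put $\eta=2R$.
3. If $2R\eta\le\varepsilon^2$, return $y$. Otherwise define
$$g(x)=\frac{\operatorname{dist}(x+\beta u,X)^2-\beta^2}{2\beta}+\frac{\kappa\|x-y\|^2}{2R}-2\kappa\eta.$$
4. Using Algorithm 2 as in Lemma 4.5, compute $\tilde x$ within $\varepsilon_\eta=\kappa^2\sqrt{R\eta}/(8\chi^2)$ of the solution of $\mathrm{VI}(F,Q\cap\{g\le0\})$.
5. Project $\tilde x+\beta u$. If that point already lies in $X$, project $\tilde x-\beta u$ instead. Take the result and its normal as the new $(y,u)$, halve $\eta$, and go to Step 3.

**Remark 3.3.** Several ingredients are borrowed.

* Inner balls come from the moving balls method [19].
* The function $g$ is modelled on the proximal augmented Lagrangian [20].
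* For a known multiplier, square-root rates for splitting methods are known [21].
* Cutting with an inexact proximal step is due to [22], and recursive regularization appears in [23].

Plain bisection for the multiplier has a cost that grows with $\bar\tau/\underline\tau$, and so depends on $F$. Algorithm 2 avoids this. A cheaper regularized problem proposes $\tau$, and only the bounded quantity $\tau^\star/(\tau+\tau^\star)$ is estimated. That quantity determines how to divide the step between $x$ and $p$.

## 4. Convergence Analysis

### 4.1. Linear convergence under the Minty condition

**Theorem 4.1.** *Under Assumption 3.1(i), Algorithm 1 returns a point within $\varepsilon$ of $X^*$ after at most $\lceil512\chi\log(2R/\varepsilon)\rceil$ projections.*

*Proof.* Suppose that $s\in X$ solves the VI on a ball $B(c,\ell)$ and that $F(s)\ne0$. Then $\|s-c\|=\ell$, and $F(s)$ is a negative multiple of $s-c$. The Minty condition gives
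$$\langle(s-c)/\ell,x^\star-c\rangle\ge\ell.\tag{4.1}$$

We show that $\|a-x^\star\|\le r$ throughout. By Lemma 2.2 it suffices to prove $\langle d,x^\star-a\rangle\ge\ell$ when $\|a-x^\star\|>r/2$. In Step 2 this is (4.1). In the first case of Step 3,
$$\langle-u,x^\star-a\rangle\ge\langle u,a-y\rangle\ge2\ell-\ell.$$

In the remaining case, with $F(x)\ne0$, write $c=y-\rho u$ and $x=c+\rho v$. Since $x\in X$, (4.1) gives $\langle v,x^\star-c\rangle\ge\rho$. By (2.2), $\langle u,x^\star-c\rangle\le\rho-\|x^\star-y\|^2/(2R)$. Subtract, and use $x-y=\rho(v-u)$ and $\langle x-y,c-y\rangle=\frac12\|x-y\|^2$. This gives
$$\langle x-y,x^\star-y\rangle\ge\frac{\|x-y\|^2}2+\frac{\|x^\star-y\|^2}{2\chi}\ge\frac{\|x-y\|\,\|x^\star-y\|}{\sqrt\chi}.$$
In particular $x=y$ forces $y=x^\star$, so every early return is a solution. Otherwise $\|y-a\|\le3\ell$ and $\|x^\star-y\|\ge5r/16$, whence $\langle d,x^\star-a\rangle\ge5\ell-3\ell$.

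Each iteration uses one projection and multiplies $r^2$ by $1-1/(256\chi)$. □

### 4.2. Accelerated rate

We first analyze Algorithm 2. All its moduli are at most $1/2$, so $4+2\mu\le5$.

**Lemma 4.2.** *A system of modulus $\mu\le1/2$ has a root $\omega^\star=(z^\star,\tau^\star)$. For every $\omega$, with $\sigma=\tau^\star/(\tau+\tau^\star)$,*
$$\mathcal D(\omega,\omega^\star)\le(1-2\sigma)H+\langle M_\sigma T,z-z^\star\rangle,\qquad(1-2\sigma)H\le(1-2\sigma)\widehat H.\tag{4.2}$$
*The second inequality holds for any function in place of $H$. Every $\varepsilon$-root satisfies $\|z-z^\star\|\le3\varepsilon$.*

*Proof.* For $\tau=\tau'$ we have $2\mathcal D=\langle T-T',z-z'\rangle$. Hence
$$\langle T-T',z-z'\rangle\ge\max\{\mu\|z-z'\|^2,\tfrac25\|T-T'\|^2\}.\tag{4.3}$$
So $T(\cdot,\tau)$ has a unique zero $z_\tau$, which is continuous in $\tau$. The intermediate value theorem, applied to $H(z_\tau,\tau)$, gives a root.

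By definition,
$$\mathcal D(\omega,\omega^\star)=(2\sigma-1)(H(\omega^\star)-H)+\langle M_\sigma T,z-z^\star\rangle.$$
The number $2\sigma-1$ has the sign of $\tau^\star-\tau$. The definition of $\widehat H$ therefore gives $(2\sigma-1)H(\omega^\star)\le0$, as well as the second inequality in (4.2).

For an $\varepsilon$-root, $s=\|z-z^\star\|$ satisfies $s^2/2\le\varepsilon^2+\varepsilon s$, so $s\le3\varepsilon$. □

**Lemma 4.3.** *Let $(T,H)$ have modulus $\Lambda^{-j}$, and let $r\ge\max\{\|\bar z-z^\star\|,\varepsilon\}$. Algorithm 2 returns an $\varepsilon$-root after at most*
$$\Lambda^{j+1}(C\log\Lambda)^{j+2}\log(2r/\varepsilon)$$
*calls. Here $C$ is an absolute constant, independent of $\underline\tau$ and $\bar\tau$.*

*Proof.* Fix a root and use induction on $j$. We show that every pass preserves $\|\bar z-z^\star\|\le r$.

*The probe.* Let $\sigma=\tau^\star/(\tau+\tau^\star)$ and $s=\|z-z^\star\|$. We claim that $(z,\tau)$ is a $6\Lambda r$-root, and that
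$$\langle M_\sigma d,z^\star-\bar z\rangle\ge2\theta r\qquad\text{if }\|\bar z-z^\star\|>r/2.\tag{4.4}$$

Let $j=1$. By (3.1) and (4.2), $\|T\|^2/5\le r^2/64+r\|T\|$. So $\|T\|\le6r$, which gives the first claim. If $s>r/2$, averaging the two bounds in (3.1) gives
$$\langle M_\sigma T,\bar z-z^\star\rangle\ge\frac{\|T\|^2}{10}+\frac{\mu r^2}{32}\ge\frac{r\|T\|}{9\sqrt\Lambda}.$$
In particular $\|T\|\ge\mu r/32$. The evaluation error thus changes $d$ by at most $64\zeta\mu\le1/(90\sqrt\Lambda)$, and (4.4) follows.

Let $j>1$, let $(z,\tau)$ be any $\varepsilon'$-root of $(T^\alpha,H^\alpha)$, and put $\Delta=(\Delta_1,\Delta_2)=z-\bar z$. In (4.2), substitute $T=T^\alpha-\alpha\Delta$ and $H=H^\alpha-\frac\alpha2(\|\Delta_1\|^2-\|\Delta_2\|^2)$. Since
$$(\sigma-\tfrac12)(\|\Delta_1\|^2-\|\Delta_2\|^2)-\langle M_\sigma\Delta,\Delta\rangle=-\tfrac12\|\Delta\|^2,$$
we obtain
$$\langle M_\sigma\Delta,z^\star-\bar z\rangle\ge\frac{\|\Delta\|^2}2+\frac{s^2/2-\Lambda\varepsilon'^2-\Lambda\varepsilon's}{\Lambda-1}.\tag{4.5}$$

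Taking $\varepsilon'=0$ shows that the root of the regularized system is within $2r$ of $\bar z$. So the recursive call is valid.

For $\varepsilon'=r/(16\Lambda)$, the last numerator is at least $s^2/4-r^2/128$. Hence $\|\Delta\|\le3r$, which gives $\|T\|\le4\Lambda\mu r$ and $|\widehat H|\le5\Lambda\mu r^2$. This is the first claim.

If $\|\bar z-z^\star\|>r/2$, then
$$\|\Delta\|^2+\frac{s^2}{\Lambda-1}\ge\frac{(\|\Delta\|+s)^2}\Lambda\ge\frac{r^2}{4\Lambda}.$$
The right side of (4.5) is therefore at least $\|\Delta\|^2/4+3r^2/(64\Lambda)$. This is positive and at least $2\theta r\|\Delta\|$, which proves (4.4).

*The weighing.* By (4.3), the map $w\mapsto w-\frac25T(w,t)$ contracts by the factor $1-\mu/5$, and $T(\cdot,t)$ is $\frac52$-Lipschitz. Now put $s=\|w-z^\star\|$. Including the evaluation errors,
$$\|w-z_t\|\le\zeta\mu(\|\bar z-z_t\|+2r)\le\zeta\mu(3r+s+\|w-z_t\|).$$
Thus $\|T(w,t)\|\le10\zeta\mu(r+s)$. With $\sigma_t=\tau^\star/(t+\tau^\star)$, (4.2) gives
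$$(1-2\sigma_t)\widehat H(w,t)\ge\frac\mu2s^2-10\zeta\mu(r+s)s\ge\frac\mu4s^2-\frac{\mu\theta^2r^2}{450}.$$

If $|h|\le\mu r^2/25$, then $|\widehat H|\le\mu r^2/20$ and so $s\le r/2$. The jump to $w$ preserves the invariant.

Otherwise $\widehat H$ has the sign of $h$ and $|\widehat H|\ge0.03\mu r^2$. Hence $(2\sigma_t-1)\operatorname{sign}h\le\theta^2$. Moreover,
$$2\sigma_t-1=\frac{\sigma-\gamma}{\sigma(1-\gamma)+\gamma(1-\sigma)},$$
and the denominator lies in $(0,1]$. So each bisection decision is correct up to $\theta^2$. Decisions with $t\notin[\underline\tau,\bar\tau]$ are exactly correct. It follows that $|\hat\sigma-\sigma|\le\theta$. By (4.4) and Lemma 2.2, Steps 4 and 5 preserve the invariant.

*The cost.* There are $O(\Lambda\log(\Lambda r/\varepsilon))$ passes. In a recursive call this is $O(\Lambda\log\Lambda)$. If $P_j$ bounds the cost of one pass and $P_0=0$, then
$$P_j\le C_1\Lambda(\log\Lambda)P_{j-1}+C_1j\Lambda^j\log^2\Lambda.$$
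Hence $P_j\le\Lambda^j(C_2\log\Lambda)^{j+1}$, and the bound follows. □

The next lemma attaches a system to a constrained VI. Let $g$ be $K^{-1}$-strongly convex with $K$-Lipschitz gradient, where $K\ge4$. Define
$$v_1=\operatorname{prox}_g(x+p),\qquad v_2=J_\tau(x-p),\qquad e_i=v_i-x,$$
$$T=(-e_1-e_2,\ e_1-e_2),\qquad H=g(v_1)+\langle p,e_2-e_1\rangle+\tfrac12\|e_1\|^2+\tfrac12\|e_2\|^2.\tag{4.6}$$

**Lemma 4.4.** *The pair (4.6) is a system of modulus $1/(4K)$.*

*Proof.* We have $\nabla g(v_1)=p-e_1$ and $q:=p+e_2\in-\tau A(v_2)$. Also $T_1=\nabla g(v_1)-q$ and
$$\|T-T'\|^2=2\|e_1-e_1'\|^2+2\|e_2-e_2'\|^2.$$
In the definition of $D$, write $x'-x=(v_i'-v_i)-(e_i'-e_i)$, with $i=1$ against $\nabla g(v_1)$ and $i=2$ against $q$. This gives the identity
$$D(\omega,\omega')=\mathcal B(v_1',v_1)+\tfrac14\|T-T'\|^2+\langle q,v_2'-v_2\rangle.$$
Monotonicity of $A$ gives $\tau'\langle q,v_2'-v_2\rangle+\tau\langle q',v_2-v_2'\rangle\ge0$. So the last term contributes a nonnegative amount to $\mathcal D$, and $4\mathcal D\ge\|T-T'\|^2$.

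Since $z=(v_1,\nabla g(v_1))+(-e_1,e_1)$, (2.1) yields
$$\|z-z'\|^2\le8K\mathcal B+4\|e_1-e_1'\|^2\le8K\big(\mathcal B+\tfrac14\|T-T'\|^2\big)$$
for either order of the arguments of $\mathcal B$. Hence $\mathcal D\ge\|z-z'\|^2/(8K)$. □

Put
$$\Psi(K)=K\exp\Big(C\sqrt{\log(4K)\log\log(4K)}\Big)=K^{1+o(1)},$$
where the absolute constant $C$ may increase from one statement to the next.

**Lemma 4.5.** *Let $F$ be continuous and $\delta$-strongly monotone on $Q$, and let $g$ be as above. Let $x_S$ solve the VI on $S=Q\cap\{g\le0\}$. Suppose we are given $y\in Q$ with $g(y)<0$, and $r\ge\max\{\|y-x_S\|,\varepsilon\}$. Then $\Psi(K)\log(2r/\varepsilon)$ evaluations of $g$, $\nabla g$ and $\operatorname{prox}_g$ give a point within $\varepsilon$ of $x_S$.*

*Proof.* Put $b=-g(y)+\frac K2\|\nabla g(y)\|^2$, so that $g\ge-b$. Choose $\underline\tau<\bar\tau$ with
$$K\underline\tau^2\|F(y)\|^2<2|g(y)|,\qquad\bar\tau\ge\frac{4b}{\delta\varepsilon^2}.$$
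At a root of (4.6), we have $p=\nabla g(x)$, $-p/\tau\in A(x)$ and $H=g(x)$.

If $\tau=\underline\tau$, then $g(x)\ge0$. Strong convexity of $g$ and monotonicity of $A$ then give
$$g(y)\ge\underline\tau\langle F(y),x-y\rangle+\frac{\|x-y\|^2}{2K}\ge-\frac K2\underline\tau^2\|F(y)\|^2,$$
a contradiction. So either $g(x)=0$, or $\tau=\bar\tau$ and $g(x)\le0$. In both cases $x\in S$, and
$$\delta\|x-x_S\|^2\le\frac{\langle p,x_S-x\rangle}\tau\le\frac{-g(x)}\tau\le\frac b{\bar\tau}.$$
Thus $\|x-x_S\|\le\varepsilon/2$, and $z^\star$ is within $3Kr$ of $(y,\nabla g(y))$.

Take $j=\big\lceil\sqrt{\log(4K)/\log\log(4K)}\big\rceil$ and $\Lambda=(4K)^{1/j}\ge e$. Lemma 4.3 produces an $\varepsilon/6$-root at the stated cost. By Lemma 4.2, its $x$-component is within $\varepsilon$ of $x_S$. □

We can now prove the main upper bound.

**Theorem 4.6.** *Under Assumption 3.1(ii), a point $x\in X$ with $\operatorname{dist}(x,X^*)\le\varepsilon$ can be found with at most*
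$$\Psi\big(\sqrt{512\chi}\big)\log(2R/\varepsilon)=\chi^{1/2+o(1)}\log(2R/\varepsilon)$$
*projections. The bound does not depend on $F$, $Q$ or $n$.*

*Proof.* By Lemma 2.3, applied with $\varepsilon/2$, we may assume that $F$ is strongly monotone. Run Algorithm 3.

If $F(x^\star)=0$, then $x^\star=x_Q$, and Step 1 returns a point within $2\iota\le\varepsilon$ of it. Otherwise $u^\star=-F(x^\star)/\|F(x^\star)\|$ is the outer normal at $x^\star$. Put $h(x)=\langle u^\star,x^\star-x\rangle$. By monotonicity,
$$h(x')\le0\quad\text{whenever }x'\text{ solves the VI on a convex subset of }Q\text{ containing }x^\star.\tag{4.7}$$
A point returned in Step 1 therefore has $h\le2\iota$, and by (2.2) it is within $\varepsilon$ of $x^\star$.

We show that $h(y)\le\eta$ at every visit to Step 3. This holds initially. When it holds, (2.2) and (2.3) give
$$\|y-x^\star\|^2\le2R\eta,\qquad\|u-u^\star\|^2\le2\eta/\rho.$$
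The first inequality justifies the stopping rule.

*The subproblem.* We have $g(y)=-2\kappa\eta$ and $g(x^\star)\le-\kappa\eta$. By (4.7), the exact solution $x_S$ in Step 4 has $h(x_S)\le0$. Put $s=x_S+\beta u$ and $t=\operatorname{dist}(s,X)$. Since $h\ge0$ on $X$ and $g(x_S)\le0$,
$$\beta-\kappa\eta\le-h(s)\le t\le\beta+2\kappa\eta.\tag{4.8}$$
Hence $h(\Pi_Xs)\le h(s)+t\le3\kappa\eta$. Also $(\beta^2-t^2)/(2\beta)\le\beta-t\le\kappa\eta$, so $g(x_S)\le0$ gives $\|x_S-y\|^2\le6R\eta$.

The function $g$ is $\kappa/R$-strongly convex with $2/\beta$-Lipschitz gradient. A positive multiple of it satisfies Lemma 4.5 with $K=\sqrt{512\chi}$. Each evaluation of its value, gradient or proximal map takes one projection. So Step 4 costs $O(\Psi(K)\log(2\chi))$ projections.

*The update.* Note that $\varepsilon_\eta<\beta^2/(2R)\le\beta/2$ and $\varepsilon_\eta^2\le\kappa\rho\eta$. Let $(y_+,u_+)$ be the new pair.

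Suppose that $\tilde x+\beta u\notin X$. Then $\|y_+-\Pi_Xs\|\le\varepsilon_\eta$, and (2.3) gives
$$h(y_+)-h(\Pi_Xs)\le\langle u^\star-u_+,\Pi_Xs-y_+\rangle\le\tfrac12h(y_+)+\varepsilon_\eta^2/\rho.$$
Thus $h(y_+)\le8\kappa\eta=\eta/2$.

Suppose instead that $\tilde x+\beta u\in X$. Then $-h(s)\le\varepsilon_\eta$, and (4.8) gives $\beta\le2\kappa\eta$. The point $\tilde x-\beta u$ lies outside $X$. Otherwise, averaging (2.2) over $\tilde x\pm\beta u$ would give $h(\tilde x)\ge\beta^2/(2R)>\varepsilon_\eta$, contrary to $h(x_S)\le0$. So $u_+$ is defined. Since $\|y_+-\tilde x\|\le3\beta$, we get $h(y_+)\le3\beta+\varepsilon_\eta\le7\kappa\eta$.

There are $O(\log(2R/\varepsilon))$ rounds, and the factor $\log(2\chi)$ is absorbed into $\Psi$. □

For the stochastic problem we use the natural residual $r_1(x)=\|x-\Pi_X(x-F(x))\|$, as in [1].

**Theorem 4.7.** *In addition to Assumption 3.1(ii), let $F$ be $L$-Lipschitz on $Q$, with $\|F(x_0)\|\le V$ and*
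$$\mathbb E\|f(x,\xi)-F(x)\|^2\le V^2(1+\|x-x_0\|^2),\qquad x\in Q,$$
*for known $L,V$. Using only samples of $f$, one finds $x\in X$ with $r_1(x)\le\varepsilon$, with probability at least $1-\varsigma$, after*
$$\chi^{1/2+o(1)}\log\big((2+L)R/\varepsilon\big)$$
*projections onto $X$. The numbers of samples and of projections onto $Q$ are polynomial in $L,V,R,1/\rho,1/\varepsilon,1/\varsigma$ and independent of $n$.*

*Proof.* Put $\delta=\varepsilon/(4R)$ and $F_\delta=F+\delta(\cdot-x_0)$. The solution of $\mathrm{VI}(F_\delta,X)$ has $r_1\le\varepsilon/2$, and $r_1$ is $(2+L)$-Lipschitz. So it suffices to run Algorithm 3 on $F_\delta$ with accuracy $\varepsilon/(4+2L)$.

Each level of Algorithm 2 changes the radii by a factor of at most $O(\Lambda^2)$, and $\Lambda^j\le4K$. Hence all tolerances are inverse polynomial. The numbers $\bar\tau$ and $1/\underline\tau$ can be chosen polynomial. Each $\bar z$ is within $r$ of its root, and the weighing iterates stay within $2\|T(\bar z,t)\|/\mu+r$ of $\bar z$. So all arguments are at polynomial distance from $(x_0,0)$.

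Apart from an upper bound on $\|F_\delta(y)\|$, the operator is needed only for $x_Q$ and for resolvents. The probe at level $1$ is a bisection in $\tau$, because $H(\bar z,\cdot)$ has a polynomial Lipschitz constant by the resolvent inequality of Section 2.

Each of these polynomially many subproblems is a VI on $Q$ with an inverse polynomial modulus $m$ and a polynomial Lipschitz constant $\ell$. A projected step of size $m/\ell^2$ contracts by $\sqrt{1-m^2/\ell^2}$. Polynomially many such steps, with polynomial minibatches, give any inverse polynomial mean-square error. Markov's inequality and a union bound finish the proof. □

### 4.3. Optimality

Normalize $R=2$, so that $\rho=2/\chi$. A point of $\mathbb R^n$, with $n=1+2Nn_0$, has one coordinate along a unit vector $\mathbf e$, and blocks $a_1,b_1,\dots,a_N,b_N\in\mathbb R^{n_0}$.

Let $j_1=1$, and let the *hidden indices* $j_2,\dots,j_{N+1}$ be independent and uniform in $\{1,\dots,n_0\}$. Let $\mathbf a_i$ be the coordinate vector $j_i$ of block $a_i$, and let $\mathbf b_i$ be the coordinate vector $j_{i+1}$ of block $b_i$. Given $\gamma_i,o_i\in(0,1]$, put
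$$Y=\big\{y\in\mathbb B:\ \|y\|^2+\gamma_i(\langle\mathbf a_i-\mathbf b_i,y\rangle-o_i)\le1,\ \ 1\le i\le N\big\},$$
$$X=(1-\rho)Y+\rho\mathbb B.\tag{4.9}$$

The set $Y$ is an intersection of balls of radius at most $2$, with $0$ in its interior. A unit normal $u$ at $y$ is a nonnegative combination of unit normals of active balls, with coefficients of sum at least $1$. Combining (2.2) for these balls gives $Y\subset B(y-2u,2)$. It follows that $X$ is $(\rho,2)$-curved and $0\in X\subset\mathbb B$.

The next lemma is a hidden-chain argument in the style of [24].

**Lemma 4.8.** *Fix $N,\gamma_i,o_i$ and $\varepsilon<1$, and let $n_0$ be large enough. Let $x^\star\in\mathbb B$, which may depend on the hidden indices, satisfy $\langle\mathbf b_N,x^\star\rangle\ge2\varepsilon$. Consider a randomized algorithm whose input is independent of these indices and which makes fewer than $N$ projections. Its output is within $\varepsilon$ of $x^\star$ with probability less than $1/4$.*

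*Proof.* The point $\Pi_Xs$ is determined by $s$ and $\Pi_Y(s/(1-\rho))$. Let $Y_k$ be defined like $Y$, using only the constraints $i\le k$. Fix the algorithm's coins, and simulate it by answering its $k$-th query $s_k$ with $Y_k$ in place of $Y$. Then $s_k$ depends only on $j_1,\dots,j_k$.

The set $Y_k$ is invariant under orthogonal maps of the span of the blocks with $i>k$. So the component of $\Pi_{Y_k}(s_k/(1-\rho))$ in that span is parallel to the corresponding component of $s_k$, and has norm at most $1$. For $i>k$, its inner products with $\mathbf a_i$ and $\mathbf b_i$ therefore have mean square at most $1/n_0$.

Put $o=\min o_i$. With probability at least $1-8N^2/(o^2n_0)$, all these inner products are at most $o/2$ in absolute value. In that event every simulated projection lies in $Y$, so the simulation coincides with the true run.

The simulated output $\hat x$ is independent of $j_{N+1}$. Success requires $\|\hat x\|\le2$ and $\langle\mathbf b_N,\hat x\rangle\ge\varepsilon$, which has probability at most $4/(\varepsilon^2n_0)$. □

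**Theorem 4.9.** *There are absolute constants $c,\chi_0>0$ with the following property. Let $\chi\ge\chi_0$ and $\varepsilon\le\rho/16$. In each case below there are a dimension $n$, a Lipschitz gradient $F=\nabla\Phi$, and a finite family of $(\rho,R)$-curved sets containing $0$. Every randomized algorithm that knows $F$ and attains $\operatorname{dist}(x,X^*)\le\varepsilon$ with probability at least $1/4$ on each set of the family needs, in the worst case, at least*

*(i) $c\sqrt\chi\log(\rho/\varepsilon)$ projections, where $\Phi$ is a convex quadratic;*

*(ii) $c\chi\log(\rho/\varepsilon)$ projections, where $\Phi$ is strongly convex on every set of the family.*

*Proof.* In both cases we use (4.9) and construct $\Phi$ independently of the hidden indices.

(i) Put $\theta=\sqrt\rho\le1/10$, $c_i=\rho(1-3\theta)^{i-1}$, $\gamma_i=1$ and $o_i=\theta c_i$. Define
$$y=y_0\mathbf e+\sum_ic_i\big(\mathbf a_i+(1-\theta)\mathbf b_i\big),\qquad w=\sum_i\frac{c_i}\theta(\mathbf a_i-\mathbf b_i),$$
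with $y_0>0$ chosen so that $\|y\|=1$. All constraints of $Y$ are active at $y$. Since $\sum2c_i/\theta\le1$, the vector $\nu=y+w$ is an outer normal there, and $\|\nu\|\ge\langle\nu,y\rangle\ge1$. Thus $\nu$ is an outer normal of $X$ at
$$x^\star=(1-\rho)y+\rho\nu/\|\nu\|=\lambda(y+\rho'w),\qquad1-\rho\le\lambda\le1,\quad0<\rho'\le\rho.$$

Write $A_i=\langle\mathbf a_i,\nu\rangle$ and $B_i=\langle\mathbf b_i,\nu\rangle$. Terms with index $N+1$ are omitted below. Put
$$\pi_i=-B_i\langle\mathbf b_i,x^\star\rangle-A_{i+1}\langle\mathbf a_{i+1},x^\star\rangle.$$
Then
$$\pi_i\ge\frac{\lambda c_i^2}\theta\Big[(1-\theta)(1-2\theta)-(1-3\theta)^2(1+\theta)^2\Big]>0.$$
None of these scalars depends on the hidden indices. Hence neither does the convex quadratic
$$\Phi(x)=-\langle y_0\mathbf e+A_1\mathbf a_1,x\rangle+\sum_{i=1}^N\frac{\|B_ib_i+A_{i+1}a_{i+1}\|^2}{2\pi_i}.$$

The vectors $\mathbf b_i$ and $\mathbf a_{i+1}$ have the same index within their blocks, so $\nabla\Phi(x^\star)=-\nu$. By convexity and (2.2), $x^\star$ is the unique solution. Finally, $\langle\mathbf b_N,x^\star\rangle\ge c_N/2$. Apply Lemma 4.8 with the largest $N$ such that $c_N\ge4\varepsilon$.

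(ii) Put $\theta=400\sqrt\rho\le1/2$ and
$$c_i=\rho(1-\theta^2)^{i-1},\qquad r_i=\frac{\sqrt2c_i}\theta,\qquad o_i=\frac{c_i}{100},\qquad\gamma_i=\frac{c_i}{100\rho}.$$
Let $x^\star=y_0\mathbf e+\sum_ic_i(\mathbf a_i+\mathbf b_i)$, with $y_0>0$ chosen so that $\|x^\star\|=1$. This point lies in $Y$ and in $X$. Its truncations
$$\bar x_k=y_0\mathbf e+\sum_{i<k}c_i(\mathbf a_i+\mathbf b_i)+c_k\mathbf a_k$$
satisfy $\|x^\star-\bar x_k\|\le r_k$ and $x^\star-\bar x_k\perp\bar x_k$. For $k\le N$ define
$$\phi_k(x)=\frac{\|b_k\|^2+10^4\langle\mathbf a_k,x-\bar x_k\rangle^2}{c_k^2}+\frac{\|x-\bar x_k\|^2}{10r_k^2}+\frac{\langle\bar x_k,x-\bar x_k\rangle^2}{r_k^4},$$
and put $\phi_{N+1}(x)=\|x-x^\star\|^2$. Each $\phi_k$ is strongly convex and involves only $j_1,\dots,j_k$. Also $\phi_k(x^\star)\le1.1$.

*Claim. If $k\le N$, $x\in X$ and $\phi_k(x)\le1.21$, then coordinate $j_{k+1}$ of $b_k$ is at least $0.95c_k$, and all its other coordinates are at most $0.56c_k$.*

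The hypothesis gives $\|b_k\|\le1.1c_k$, $\langle\mathbf a_k,x\rangle\ge0.989c_k$ and $\|x\|^2\ge1-4r_k^2$. Write $x=(1-\rho)y+\rho v$ with $y\in Y$ and $v\in\mathbb B$. The identity
$$\|x\|^2=(1-\rho)\|y\|^2+\rho\|v\|^2-\rho(1-\rho)\|y-v\|^2$$
gives $1-\|y\|^2\le8r_k^2$ and $\|x-y\|\le\sqrt{8\rho}\,r_k=c_k/100$. Constraint $k$ now yields
$$\langle\mathbf a_k-\mathbf b_k,y\rangle\le o_k+8r_k^2/\gamma_k=c_k/50.$$
Hence $\langle\mathbf b_k,x\rangle\ge0.95c_k$. The bound on $\|b_k\|$ controls the other coordinates, which proves the claim.

Let $\vartheta$ be a smooth function equal to $0$ on $(-\infty,0.6]$ and to $1$ on $[0.9,\infty)$, applied coordinatewise. In the formula for $\phi_k$, replace the coordinate vector of $\mathbb R^{n_0}$ with index $j_{i+1}$ by $\vartheta(b_i/c_i)$, for every $i<k$. Call the result $\tilde\phi_k$. It is smooth and does not depend on the hidden indices. Define
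$$\Phi=\sum_{k=1}^NM^{-k}(\tilde\phi_k-1.1)_+^3+M^{-N-1}\tilde\phi_{N+1},$$
and cut it off smoothly outside $2\mathbb B$.

Fix $x\in X$. Let $k\le N$ be the first index with $\phi_k(x)>1.21$, and let $k=N+1$ if there is none. By the claim, $\tilde\phi_i=\phi_i$ near $x$ for all $i\le k$. At $x$, therefore:

* the terms before the $k$-th have positive semidefinite Hessians;
* the $k$-th term has Hessian at least $c'M^{-k}I$;
* the later terms have Hessians of total norm at most $C'M^{-k-1}$.

Here $c',C'>0$ do not depend on $x$, on $M\ge1$ or on the hidden indices. For large $M$, the function $\Phi$ is thus strongly convex on $X$.

At $x^\star$ every term has zero gradient, so $x^\star$ is the unique solution. Apply Lemma 4.8 with the largest $N$ such that $c_N\ge2\varepsilon$. □

## 5. Applications

The applications below are theoretical, and no numerical experiments are reported. We first remove the curvature assumption.

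**Corollary 5.1.** *Let $X$ be any closed convex set with $x_0\in X\subset Q\cap B(x_0,D)$, and let $F$ be continuous and monotone on $Q$. Let $0<\varepsilon,\varepsilon'\le D/4$ and $\delta>0$. Then*
$$(D/\varepsilon)^{1+o(1)}\log(D/\varepsilon')$$
*projections give a point within $\varepsilon'$ of some $\bar x\in Q$ satisfying*
$$\operatorname{dist}(\bar x,X)\le\varepsilon,\qquad\langle F(\bar x),x-\bar x\rangle\ge-2\delta D^2\quad\forall x\in X.$$
*The count does not depend on $F$, $\delta$ or $n$.*

*Proof.* Apply Lemma 4.5 to $F+\delta(\cdot-x_0)$, with $y=x_0$, $r=D$ and a positive multiple of
$$g(x)=\frac{\operatorname{dist}(x,X)^2}{\varepsilon^2}+\frac{\|x-x_0\|^2}{D^2}-1.$$
Here $K^2=1+D^2/\varepsilon^2$, and $X\subset S\subset(X+\varepsilon\mathbb B)\cap B(x_0,D)$. Take $\bar x=x_S$. □

**Example 5.2 (Network bandwidth allocation).** In [1, Example 5.3], $X$ is the polytope of route flows that respect the link capacities, and
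$$F(x)=-\Big(\frac{\mathbb E\xi_r}{1+x_r}\Big)_r+2\Upsilon M^\top Mx.$$
This operator is monotone and Lipschitz on $Q=\mathbb R^n_+$. Corollary 5.1 applies, and the sampling argument of Theorem 4.7 carries over. The number of projections onto the polytope depends only on $D/\varepsilon$ and $D/\varepsilon'$. The congestion weight $\Upsilon$, the utility weights and their variances affect only the subproblems on the orthant.

**Example 5.3 (Fractional programming).** Consider minimizing $\phi/\psi$ over $X$, as in [1, Example 5.2]. Suppose that $\phi=\mathbb E\phi(\cdot,\xi)$ is convex and $C^2$, and that $\psi$ is affine and positive on a known ball $Q\supset X$. The minimizers are the solutions of the VI with operator
$$F=\psi\nabla\phi-\phi\nabla\psi.$$
Its Jacobian is $\psi\nabla^2\phi$ plus a skew-symmetric matrix, so $F$ is monotone on $Q$. For affine $\phi$, compare [25]. The operator is linear in $\phi$, so it has an unbiased sample, and the optimal ratio is not needed. Corollary 5.1 applies to every such $X$, and Theorem 4.6 applies when $X$ is curved.

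## 6. Conclusion

On a curved feasible set, the worst-case number of projections is governed by the curvature ratio $\chi$. Each digit of accuracy costs $\Theta(\chi)$ projections when monotonicity, or a weaker condition, is assumed only on the set. It costs $\chi^{1/2+o(1)}$ when monotonicity holds on a known convex superset.

The lower bounds use high dimension, and in Theorem 4.9(ii) the strong convexity modulus is very small. Algorithm 1 assumes exact solutions on balls, and the sample count in Theorem 4.7 is not optimized. Two questions remain open: whether the factor $\chi^{o(1)}$ can be removed, and which exponent in $[1/2,1]$ is correct for operators that are pseudomonotone on all of $\mathbb R^n$.

## References

[1] J. N. Ezeora, F. O. Nwawuru, and J.-C. Yao. C-FISTA-inspired single-projection algorithm for stochastic variational inequalities with applications in network bandwidth allocation problem. *Journal of Decision Making and Healthcare*, 3:78–107, 2026.

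[2] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 12:747–756, 1976.

[3] A. N. Iusem, A. Jofré, R. I. Oliveira, and P. Thompson. Extragradient method with variance reduction for stochastic variational inequalities. *SIAM Journal on Optimization*, 27:686–724, 2017.

[4] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38:431–446, 2000.

[5] Y. Censor, A. Gibali, and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *Journal of Optimization Theory and Applications*, 148:318–335, 2011.

[6] C. Garner and S. Zhang. Linearly-convergent FISTA variant for composite optimization with duality. *Journal of Scientific Computing*, 94:Article 65, 2023.

[7] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15:229–251, 2004.

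[8] L. Zhang, T. Yang, R. Jin, and X. He. $O(\log T)$ projections for stochastic optimization of smooth and strongly convex functions. *ICML*, 2013.

[9] K. K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. *NeurIPS*, 2020.

[10] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.

[11] E. S. Levitin and B. T. Polyak. Constrained minimization methods. *USSR Computational Mathematics and Mathematical Physics*, 6:1–50, 1966.

[12] M. Hough. Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.

[13] N. Liu and B. Grimmer. Gauges and accelerated optimization over smooth and/or strongly convex sets. arXiv:2303.05037, 2023.

[14] Z. Zhang and G. Lan. Solving convex smooth function constrained optimization is almost as easy as unconstrained smooth optimization. arXiv:2210.05807, 2022.

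[15] Y. Yao, L. O. Jolaoso, Y. Shehu, and J.-C. Yao. Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981, 2026.

[16] G. Lan. Gradient sliding for composite optimization. *Mathematical Programming*, 159:201–235, 2016.

[17] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York, 2003.

[18] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York, 2011.

[19] A. Auslender, R. Shefi, and M. Teboulle. A moving balls approximation method for a class of smooth constrained minimization problems. *SIAM Journal on Optimization*, 20:3232–3259, 2010.

[20] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1:97–116, 1976.

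[21] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 62:532–544, 2017.

[22] M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. *Journal of Convex Analysis*, 6:59–70, 1999.

[23] Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[24] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[25] M. Bianchi, N. Hadjisavvas, and S. Schaible. On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone. *Journal of Convex Analysis*, 10:149–168, 2003.
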